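# Generalized additive model with functional predictors and their derivatives: exact minimax rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the model $E(Y|X)=g\{\int_0^1F(t,X(t),X'(t),\dots,X^{(k)}(t))\,dt\}$, in which a fully observed curve and its derivatives act jointly and nonlinearly on a response from a known exponential family. The unknown function $F$ is bounded, has a fixed compact support, and lies in a Sobolev ball of any order $s>0$. We determine the minimax prediction risk up to constants for a class of predictors that contains the Gaussian Matérn processes of smoothness $\nu>k$, $\nu\ne k+1$, and some bounded non-Gaussian processes. The rate depends on the Hölder exponent $H=\min(\nu-k,1)$ of the last derivative. As $s$ varies it passes through $k+2$ regimes if $H<1$ and $k+1$ regimes if $H=1$, and a logarithmic factor appears exactly at the transitions. Given a bound on $F$ and an upper bound on $k$, one estimator attains all these rates without knowing $k$, $s$ or the law of $X$.

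*AMS subject classifications:* 62J12, 62G20, 62R10

*Keywords:* Continuously additive model; Derivatives; Minimax rate; Occupation measure

## 1. Introduction

Functional data analysis deals with samples of curves; see Ramsay and Silverman [17] for a general account. Unlike a long vector, a curve can be differentiated, and in fields such as spectrometry predictions are routinely computed from first or second derivatives. Rossi and Villa-Vialaneix [18] showed that this practice can preserve consistency. We are concerned with two further questions: when do derivatives allow a model to express something new, and how many observations does this cost?

Consider a scalar response $Y$ and a curve $X$ on $[0,1]$ such that
$$E(Y|X)=g\{\eta(X)\},\tag{1}$$
where $g$ is known and the index $\eta$ is to be estimated from an i.i.d. sample $(X_i,Y_i)$, $i=1,\dots,n$. In the generalized functional linear model (GFLM), studied by Cardot and Sarda [5] among others, $\eta(X)=\int X\theta$. Building on Mas and Pumo [12], Ahmedou, Marion and Pumo [1] added the derivative,
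$$\eta(X)=\int_0^1(X\beta+X'\beta')+\int_0^1X'\gamma ,\tag{2}$$
and obtained rates equivalent to those of the GFLM.

These two models are very close. Hooker and Shang [10] point out that, for smooth coefficients, integration by parts reduces the derivative to two endpoint terms. In fact every index (2) is a mean square limit of indices without derivative. A real enlargement of the model therefore requires nonlinearity. Nonlinear extensions are suggested in [1], Ferraty and Vieu [7] combine nonparametric components built on different derivatives, and [10] reports evidence of a nonlinear effect of the second derivative in spectrometric data.

The functional counterpart of Stone's generalized additive model [20] is the continuously additive model $\eta(X)=\int F(t,X(t))\,dt$ of Müller, Wu and Yao [16] and McLean et al. [13]. For the identity link, Wang and Ruppert [21] expressed its minimax rate through the eigenvalues of an integral operator. The decay of these eigenvalues is an assumption in their work, as is a kurtosis condition, and derivatives are not considered.

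In this paper we study the index
$$\eta_F(X)=\int_0^1F\big(t,X(t),X'(t),\dots,X^{(k)}(t)\big)\,dt .\tag{3}$$
We take $F$ bounded, compactly supported and of Sobolev smoothness $s$. For Matérn predictors we show that each derivative strictly enlarges this model. Our main result is the exact order of the minimax risk, for every $k$ and every $s>0$, under the assumptions of Section 3.

To illustrate it, let $k=1$, let $X$ be a Matérn process of smoothness $\nu>1$, $\nu\neq2$, and put $H=\min(\nu-1,1)$. The minimax risk is of order $n^{-\kappa}$, where
$$\kappa=\begin{cases}\dfrac{1+2sH}{1+(2s+3)H}& \text{if } s\ge \dfrac1H,\\[2.5mm] \dfrac{2s+1}{2s+3+H}& \text{if } \dfrac1{2+2H}\le s\le\dfrac1H,\\[2.5mm] \dfrac{1+2s(1+H)}{1+(2s+2)(1+H)}& \text{if } s\le\dfrac1{2+2H},\end{cases}\tag{4}$$
except that $n$ must be replaced by $n/\log n$ where two different formulas meet. Without the derivative the exponent is $(2s+1)/(2s+3)$. Thus, in the middle range, the derivative costs the fraction $H$ of a dimension.

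The proof compares two geometries. The smoothness of $F$ is isotropic, whereas during a time $\delta$ the unpredictable part of $X^{(i)}$ has size $\delta^{k-i+H}$. For $k=1$ and $H=1/2$ this is the scaling of Kolmogorov's kinetic diffusion [11]. We express it by an averaging inequality for (3). This inequality is in the tradition of the Fourier analysis of occupation measures (Berman [4], Catellier and Gubinelli [6]) and of velocity averaging (Golse et al. [9]). Amaba and Kratz [2] prove a related regularization, in the Malliavin sense, for time integrals of functions of $(X,X')$. To our knowledge, no minimax rate was previously available for (3) with $k\ge1$.

Section 2 presents the model and discusses what is identifiable. Section 3 defines the estimators and states their rates, together with the matching lower bound. Section 4 gives examples of predictors and compares the rates with those of alternative models. The proofs are in Section 5, and Section 6 contains some final remarks.

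## 2. Generalized additive model with derivatives

As in [1,5,20], the conditional law of $Y$ given $X$ has density $f(y|\eta(X))$ with respect to a measure $\mu$ not concentrated at one point, where
$$f(y|u)=\exp\{b_1(u)y+b_2(u)\},\qquad u\in\mathbb R .$$
Here $b_1$ is of class $C^2$ and $b_1'>0$. The mean $g(u)=-b_2'(u)/b_1'(u)$ then has a continuous positive derivative. The variance and the Fisher information are bounded on compact sets.

Let $k\ge0$, let $X$ be a random element of $C^k[0,1]$, and write
$$Z(t)=\big(X(t),\dots,X^{(k)}(t)\big)\in\mathbb R^{k+1},$$
with coordinates numbered from $0$ to $k$. We call (3) an index of order $k$. Let $\|\cdot\|_s$ denote the $L^2$ Sobolev norm of order $s$. For $s,L>0$, let $\mathcal F_k(s,L)$ be the set of Borel functions $F$ on $\mathbb R^{k+2}$ such that
$$F=0\ \text{ outside }[-2,2]^{k+2},\qquad \sup|F|\le L,\qquad \|F\|_s\le L .$$
If the curves are bounded in $C^k$, the support condition is only a normalization: one rescales $X$ so that $|Z(t)|_\infty\le1$ and multiplies $F$ by a cutoff. For unbounded curves it is a restriction.

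The function $F$ is not identifiable. For example, one may add $\partial_tR+z_1\partial_{z_0}R$ for any smooth $R(t,z_0)$ vanishing at $t=0$ and $t=1$. The index $\eta_F$ is identifiable, since $g$ is increasing. We use the prediction norm $\|\eta\|^2=E\,\eta(X)^2$ and study
$$\mathcal R_n=\inf_{\hat\eta}\ \sup_{F\in\mathcal F_k(s,L)}E\|\hat\eta-\eta_F\|^2 ,$$
where the infimum is over all estimators, including those that use the law of $X$. Since $g$ is bi-Lipschitz on $[-L,L]$, the minimax risk for $E(Y|X)$ has the same order.

We say that $X$ is *of Matérn type with smoothness $\nu$* if it is a centered stationary Gaussian process whose spectral density lies between two positive multiples of $(1+|\omega|)^{-2\nu-1}$. Its paths are $C^k$ when $\nu>k$. The next proposition answers the first question of the introduction.

**Proposition 1.** *(i) If $X\in C^1[0,1]$ and $E\int(X^2+X'^2)<\infty$, then every index (2) with $\beta,\beta',\gamma\in L^2$ is a limit in $\|\cdot\|$ of indices $\int X\theta$, $\theta\in L^2$.*

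*(ii) Let $k\ge1$ and let $X$ be of Matérn type with $\nu>k$. Let $\mathcal M$ be the linear span of the continuous linear functionals on $C^k[0,1]$ and of all indices of order $k-1$ with a bounded Borel integrand. Then there is $F\in\mathcal F_k(s,L)$ such that $\inf_{\eta\in\mathcal M}\|\eta_F-\eta\|>0$.*

## 3. Estimation and rates of convergence

### 3.1. Assumptions

Fix $H\in(0,1]$. For $\xi,\zeta\in\mathbb R^{k+1}$ put
$$w_i=k-i+H,\qquad [\xi]=\max\Big\{1,\ \max_{0\le i\le k}|\xi_i|^{1/w_i}\Big\},\qquad \varphi_{u,t}(\xi,\zeta)=E\,e^{\mathrm i\xi\cdot Z(u)-\mathrm i\zeta\cdot Z(t)} .$$
One may think of $1/[\xi]$ as the time during which the wave $e^{\mathrm i\xi\cdot Z(t)}$ remains predictable. We use the following assumptions.

**(H.1)** $\displaystyle\sup_{u\in[0,1],\ \xi\in\mathbb R^{k+1}}\int_0^1\!\!\int_{\mathbb R^{k+1}}[\zeta]\,|\varphi_{u,t}(\xi,\zeta)|\,d\zeta\,dt<\infty$.

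**(H.2)** $E|X^{(k)}(t)-X^{(k)}(u)|\le C|t-u|^H$ for all $t,u$. Moreover, $\sup_tE|Z(t)|<\infty$ and $\inf_t\Pr\{|Z(t)|_\infty\le1\}>0$.

**(H.3)** $\operatorname{Re}\varphi_{u,t}(\xi,\zeta)\ge0$ for all $u,t,\xi,\zeta$.

They involve only the two-point distributions of $Z$, and they are verified for concrete processes in Section 4. The upper bounds use (H.1) alone.

### 3.2. The estimator

Let $\varpi\in C_c^\infty((-3,3)^{k+1})$ take values in $[0,1]$ and equal $1$ on $[-2,2]^{k+1}$. Write $\operatorname{cas}=\cos+\sin$. For $\omega=(m,\xi)\in\mathbb Z\times\mathbb Z^{k+1}$ put $\langle\omega\rangle=\max(1,|\omega|_\infty)$ and
$$\Phi_\omega(X)=\int_0^1\varpi(Z(t))\operatorname{cas}\{mt+\xi\cdot Z(t)\}\,dt .$$
Given $\rho\in(0,1]$, we keep the finite set of frequencies
$$S(s,H,\rho)=\big\{\omega=(m,\xi):\ \rho\,\langle\omega\rangle^{2s}[\xi]\le1\big\}.$$

Let $G$ be a $C^2$ function such that $G'=g$ on $[-L,L]$ and $G''$ is constant on each of the two remaining half-lines. Then $G''$ lies between two positive constants. With $S=S(s,H,\rho)$, let $\hat\theta\in\mathbb R^S$ minimize the strictly convex criterion
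$$\frac1n\sum_{i=1}^n\big\{G(\theta\cdot\Phi(X_i))-Y_i\,\theta\cdot\Phi(X_i)\big\}+\frac\rho2\sum_{\omega\in S}\langle\omega\rangle^{2s}\theta_\omega^2 .\tag{5}$$
For a canonical link, the first term is the negative log-likelihood, continued quadratically outside $[-L,L]$. The estimator $\hat\eta_{k,s,H,\rho}$ is $\hat\theta\cdot\Phi$, truncated to $[-L,L]$.

### 3.3. Main results

Let $v_0\le v_1<\dots<v_{k+1}$ be the numbers $H,\,1,\,1+H,\,\dots,\,k+H$. They are the weights $w_i$ together with the weight $1$ of time. Define
$$p=\max_{0\le j\le k+1}\frac{\sum_{i=0}^{k+1}\min(v_i,v_j)}{1+2sv_j},\qquad s_j=\frac{k+1-j}{2(v_0+\dots+v_j)} .\tag{6}$$
We have $s_0>s_1>\dots>s_{k+1}=0$, and the maximum in (6) is attained at $j$ when $s_j\le s\le s_{j-1}$, with $s_{-1}=\infty$. Call $s$ *critical* if $s=s_j$ for some $j\le k$ with $v_j<v_{j+1}$. Put $\Lambda_n=\log n$ if $s$ is critical and $\Lambda_n=1$ otherwise, and let
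$$r_n=(\Lambda_n/n)^{1/(1+p)} .$$
All statements below hold for $n$ large enough, with constants independent of $n$.

**Theorem 1.** *Assume (H.1), and let $s>0$ and $\rho\asymp r_n$. Then*
$$\sup_{F\in\mathcal F_k(s,L)}E\|\hat\eta_{k,s,H,\rho}-\eta_F\|^2\le Cr_n .$$

**Theorem 2.** *Assume (H.1) and (H.2), and let $s>0$. If $H<1$ and $s\ge(k+1)/(2H)$, assume also (H.3). Then $\mathcal R_n\ge cr_n$ for some $c>0$. Consequently $\mathcal R_n\asymp r_n$.*

The lower bound holds for each individual law of $X$ satisfying the assumptions.

In practice one does not know $s$, $H$, or how many derivatives are relevant. Suppose that $X\in C^{\bar k}[0,1]$ and let $m_n=\lceil\log n\rceil$. Let $\mathcal G$ be the set of quadruples $(k,s,H,\rho)$ such that $0\le k\le\bar k$, the numbers $s\le m_n$ and $H\le1$ are positive multiples of $1/m_n$, and $\rho\in[1/n,1]$ is a power of $1/2$. Compute the corresponding estimators from the first $\lceil n/2\rceil$ observations. Let $\tilde\eta$ be one with the largest likelihood on the remaining observations.

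**Theorem 3.** *For every $k\le\bar k$, every $H\in(0,1]$ such that (H.1) holds at order $k$, and every $s>0$,*
$$\sup_{F\in\mathcal F_k(s,L)}E\|\tilde\eta-\eta_F\|^2\le Cr_n ,$$
*where $r_n$ is the rate associated with $(k,s,H)$.*

In particular, allowing derivatives that turn out to be irrelevant does not change the order of the risk.

## 4. Examples and comparison with alternative models

Assumption (H.1) follows from a lower bound on the covariance and a smoothness condition on the distribution.

**Proposition 2.** *Let $\nu>k$ and $X=X_0+X_1$, where $X_0$ and $X_1$ are independent random elements of $C^k[0,1]$. Suppose that, uniformly over the functionals*
$$\ell(x)=\sum_{i=0}^k\big\{\xi_ix^{(i)}(u)-\zeta_ix^{(i)}(t)\big\},$$
*the variance $\sigma^2=\operatorname{Var}\ell(X_0)$ is finite and satisfies*

*(a) $|\ell(\psi)|\le C\sigma\|\psi\|_{\nu+1/2}$ for all $\psi\in C_c^\infty(\mathbb R)$;*

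*(b) $|Ee^{\mathrm i\ell(X_0)}|\le C_q(1+\sigma)^{-q}$ for all $q>0$.*

*Then (H.1) holds with $H=\min(\nu-k,1)$.*

The process $X_1$ is arbitrary. Moreover, (H.1) is preserved by finite mixtures, which is relevant to curve discrimination.

For a bounded example, let $(\Psi_{jm})_{j\ge0}$ be an orthonormal basis of $L^2(\mathbb R)$ made of compactly supported wavelets of regularity greater than $\nu+1$, with the scaling functions included at level $0$. Put
$$X=c_0\sum_{j,m}2^{-j(\nu+1/2)}\varepsilon_{jm}\Psi_{jm}.\tag{7}$$
Here the $\varepsilon_{jm}$ are i.i.d. with a compactly supported $C^\infty$ density whose Fourier transform is nonnegative. The constant $c_0>0$ is so small that $|Z(t)|_\infty\le1$.

**Corollary 1.** *Let $X$ be of Matérn type, or given by (7), with $\nu>k$ and $\nu\ne k+1$. Put $H=\min(\nu-k,1)$. Then (H.1)–(H.3) hold. Hence $\mathcal R_n\asymp r_n$ for all $s,L>0$, and $\tilde\eta$ attains this rate if $k\le\bar k$.*

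Formula (4) is the case $k=1$. Table 1 gives the rates for $\nu=3/2$. The last row is Stone's exponent $2s/(2s+3)$ for ordinary regression in three variables [19], which is what a count of the arguments of $F$ would suggest. For every $k$, (6) gives $p<(k+2)/(2s)$, so such a count is always too pessimistic.

**Table 1.** Minimax rates for a Matérn predictor with $\nu=3/2$.

| | $s=1/4$ | $s=1$ | $s=2$ | $s=3$ |
|---|---|---|---|---|
| $\int F(t,X)$ | $n^{-3/7}$ | $n^{-3/5}$ | $n^{-5/7}$ | $n^{-7/9}$ |
| $\int F(t,X,X')$ | $n^{-7/19}$ | $n^{-6/11}$ | $(\log n/n)^{2/3}$ | $n^{-8/11}$ |
| Three-variable benchmark | $n^{-1/7}$ | $n^{-2/5}$ | $n^{-4/7}$ | $n^{-2/3}$ |

## 5. Proofs

The letters $c,C$ denote positive constants that do not depend on $n$ or $F$. A hat on a function of $(t,z)$ or of $z$ denotes its Fourier transform in $z$. We shall use the elementary bounds
$$[\xi+\zeta]\le2^{1/H}[\xi][\zeta],\qquad[\xi]\le(1+|\xi|)^{1/H}.\tag{8}$$

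### 5.1. Proof of Proposition 1

(i) Choose $\gamma_m\in C_c^\infty(0,1)$ tending to $\beta'+\gamma$ in $L^2$. Then $\int X(\beta-\gamma_m')=\int X\beta+\int X'\gamma_m$, which tends to (2) by the Cauchy–Schwarz inequality.

(ii) Let $\varepsilon_j,\varepsilon_j'$ be independent standard normal variables, independent of $X$. For $a>0$ put
$$V_\pm(t)=a\sum_{0\le j\le k,\ (-1)^j=\pm1}\binom kj^{1/2}\big\{\varepsilon_j\cos(t\sqrt j)+\varepsilon_j'\sin(t\sqrt j)\big\}.$$
The sum $\sum_j(-1)^j\binom kjj^m$ vanishes for $0\le m<k$ and not for $m=k$. So the stationary Gaussian processes $X+V_+$ and $X+V_-$ have the same spectral moments up to order $2k-2$, and different ones of order $2k$. At each time, their derivatives of orders $0,\dots,k-1$ thus have the same joint law, while their $k$th derivatives have different variances.

The Cameron–Martin space of $X$ is the Sobolev space of order $\nu+1/2$ on $[0,1]$, and it contains the paths of $V_\pm$. Hence the law of $X+V_\pm$ has a density $T_\pm$ with respect to that of $X$. The Cameron–Martin formula gives $\|T_\pm\|^2=E\exp\langle V_\pm,\bar V_\pm\rangle_{\rm CM}$, where $\bar V_\pm$ is an independent copy of $V_\pm$. This is finite for small $a$.

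The function $T=T_+-T_-$ satisfies $E\{T(X)\eta(X)\}=E\eta(X+V_+)-E\eta(X+V_-)$, so it is orthogonal to $\mathcal M$. The two laws of the derivatives of orders $0,\dots,k$ have distinct analytic densities, which do not depend on $t$. Some $F_0\in C_c^\infty((-2,2)^{k+1})$ therefore has different expectations under them. Let $F$ be a small multiple of $F_0(z)$ times a cutoff in $t$ equal to $1$ on $[0,1]$. Then $\eta_F$ is not orthogonal to $T$. ∎

### 5.2. An averaging inequality

**Lemma 1.** *Under (H.1), every bounded, compactly supported Borel function $F$ on $[0,1]\times\mathbb R^{k+1}$ satisfies*
$$\|\eta_F\|^2\le C\int_0^1\!\!\int_{\mathbb R^{k+1}}\frac{|\hat F(t,\xi)|^2}{[\xi]}\,d\xi\,dt .$$

**Proof.** Suppose first that $\hat F$ is integrable. Fourier inversion gives
$$\|\eta_F\|^2=(2\pi)^{-2k-2}\int\hat F(u,\xi)\,\overline{\hat F(t,\zeta)}\,\varphi_{u,t}(\xi,\zeta)\,d\xi\,d\zeta\,du\,dt .$$
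We have
$$2|\hat F(u,\xi)||\hat F(t,\zeta)|\le|\hat F(u,\xi)|^2\frac{[\zeta]}{[\xi]}+|\hat F(t,\zeta)|^2\frac{[\xi]}{[\zeta]} .$$
The two terms contribute equally, because $|\varphi_{u,t}(\xi,\zeta)|=|\varphi_{t,u}(\zeta,\xi)|$. Integrating the first in $(t,\zeta)$ and applying (H.1) proves the inequality.

In general, mollify $F$ in $z$. This does not increase $|\hat F|$, and for each $t$ the mollified functions converge boundedly to $F(t,z)$ for almost every $z$. By (H.1) with $\xi=0$, the vector $Z(t)$ has a density for almost every $t$. Dominated convergence completes the proof. ∎

### 5.3. Proof of Theorem 1

The next lemma adapts to our criterion the exchangeability argument of Mourtada and Rosasco [15] for ridge regression.

**Lemma 2.** *Assume (1) with $|\eta|\le L$. Let $U=U(X)\in\mathbb R^S$ and $S'\subset S$ be such that, for every curve,*
$$|U|^2\le C_0n,\qquad|S'|+\sum_{\omega\in S\setminus S'}U_\omega^2\le D .$$
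*Write $U_i=U(X_i)$, and let $\hat a$ minimize $Q_0(a)=\sum_{i\le n}\{G(a\cdot U_i)-Y_i\,a\cdot U_i\}+n|a|^2/2$. Then for every $a\in\mathbb R^S$,*
$$E\|\hat a\cdot U-\eta\|^2\le C\mathcal E,\qquad\text{where}\quad\mathcal E=\|a\cdot U-\eta\|^2+|a|^2+D/n ,$$
*and $C$ depends only on $C_0$, $L$ and the exponential family.*

**Proof.** Add an independent observation $(X_{n+1},Y_{n+1})$. Write $\eta_i=\eta(X_i)$ and $\epsilon_i=Y_i-G'(\eta_i)$. Given the curves, the $\epsilon_i$ are independent and centered, with bounded variance. Let $Q$ be $Q_0$ with the sum extended to $n+1$, and let $\tilde a$ minimize $Q$. Put
$$T=\frac1n\sum_{i\le n+1}U_iU_i^\top,\qquad M=n(T+I),\qquad M_0=M-U_{n+1}U_{n+1}^\top ,$$
and write $|x|_M^2=x^\top Mx$. The matrix $T(T+I)^{-1}$ is dominated both by $I$ and by $T$. Using the first bound for the diagonal entries in $S'$ and the second for the others, we get
$$\sum_{i\le n+1}|U_i|^2_{M^{-1}}=\operatorname{tr}\{T(T+I)^{-1}\}\le2D .\tag{9}$$

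The Hessian of $Q$ dominates $cM$ everywhere, so $|\tilde a-a|_M\le C|\nabla Q(a)|_{M^{-1}}$. Now
$$\nabla Q(a)=\sum_iU_i\{G'(a\cdot U_i)-G'(\eta_i)\}-\sum_iU_i\epsilon_i+na .$$
In squared $M^{-1}$ norm, the first term is at most $C\sum_i(a\cdot U_i-\eta_i)^2$. The second has expectation at most $CD$ by (9), and the third is at most $n|a|^2$. Hence $E\sum_i(\tilde a\cdot U_i-\eta_i)^2\le Cn\mathcal E$. By exchangeability,
$$E(\tilde a\cdot U_{n+1}-\eta_{n+1})^2\le C\mathcal E .\tag{10}$$

Let $h=|U_{n+1}|^2_{M_0^{-1}}$. It depends only on the curves, and $h\le C_0$. The Hessian of $Q_0$ dominates $cM_0$, and $\nabla Q_0(\tilde a)=-U_{n+1}\{G'(\tilde a\cdot U_{n+1})-Y_{n+1}\}$. Therefore
$$|(\hat a-\tilde a)\cdot U_{n+1}|\le h^{1/2}|\hat a-\tilde a|_{M_0}\le Ch\big(|\tilde a\cdot U_{n+1}-\eta_{n+1}|+|\epsilon_{n+1}|\big).$$
The Sherman–Morrison formula gives $h/(1+h)=|U_{n+1}|^2_{M^{-1}}$. Exchangeability and (9) then yield $E(h^2\epsilon_{n+1}^2)\le CE\{h/(1+h)\}\le CD/n$. Together with (10), this proves the lemma. ∎

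Criterion (5) is $Q_0/n$ for $U_\omega=\rho^{-1/2}\langle\omega\rangle^{-s}\Phi_\omega$ and $a_\omega=\rho^{1/2}\langle\omega\rangle^s\theta_\omega$. It remains to bound the terms of $\mathcal E$.

*Bias.* The functions $\operatorname{cas}(mt+\xi\cdot z)$ form an orthonormal basis on $[-\pi,\pi]^{k+2}$ with its normalized measure. Let $\theta_\omega$ be the coefficients of $F$. Since $F$ is supported in a fixed compact subset of the open cube, $\sum_\omega\langle\omega\rangle^{2s}\theta_\omega^2\le C\|F\|_s^2\le C$. The corresponding vector $a\in\mathbb R^S$ thus satisfies $|a|^2\le C\rho$.

We have $\eta_F-a\cdot U=\eta_{\varpi R}$, where $R$ is the periodic extension of $F$ minus its partial sum over $S$. This is a bounded function. Write $R(t,z)=\sum_{\xi\in\mathbb Z^{k+1}}c_\xi(t)e^{\mathrm i\xi\cdot z}$. By the Cauchy–Schwarz inequality,
$$|\widehat{\varpi R}(t,\zeta)|^2=\Big|\sum_\xi c_\xi(t)\hat\varpi(\zeta-\xi)\Big|^2\le C\sum_\xi|c_\xi(t)|^2|\hat\varpi(\zeta-\xi)| .$$
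By (8), $1/[\zeta]\le C[\zeta-\xi]/[\xi]$, and $\hat\varpi$ decreases rapidly. Lemma 1 and Parseval's identity give
$$\|\eta_F-a\cdot U\|^2\le C\sum_\xi\frac1{[\xi]}\int_{-\pi}^{\pi}|c_\xi(t)|^2dt\le C\sum_{\omega\notin S}\frac{\theta_\omega^2}{[\xi]}\le C\rho\sum_\omega\langle\omega\rangle^{2s}\theta_\omega^2\le C\rho .\tag{11}$$

*Dimension.* For $1\le\lambda\le\rho^{-1/(2s)}$ put
$$\delta=\rho\lambda^{2s},\qquad V_\lambda=\prod_{i=0}^k\min(\lambda,\delta^{-w_i}),\qquad N_\lambda=\min(\lambda,\delta^{-1})\,V_\lambda .$$
Writing $\lambda=\rho^{-x}$ with $0\le x\le1/(2s)$, we have
$$N_\lambda=\rho^{-\mathcal D(x)},\qquad\mathcal D(x)=\sum_{j=0}^{k+1}\min\{x,\ v_j(1-2sx)\}.\tag{12}$$

The function $\mathcal D$ is concave and piecewise linear, with break points $x_j=v_j/(1+2sv_j)$. It increases before $x_0$ and decreases after $x_{k+1}$. Its slope on $(x_j,x_{j+1})$ is $k+1-j-2s(v_0+\dots+v_j)$. Thus $\max\mathcal D=\max_j\mathcal D(x_j)=p$, and the maximum is attained on a nondegenerate interval exactly when $s$ is critical. Away from the maximizers, $N_\lambda$ decreases geometrically along the powers of two. Hence
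$$\sum_{\lambda=1,2,4,\dots}N_\lambda\le C\Lambda_n\rho^{-p}\le Cn\rho .\tag{13}$$

Split $S$ into the blocks $S_\lambda=\{\omega\in S:\lambda\le\langle\omega\rangle<2\lambda\}$, where $\lambda$ is a power of two. On $S_\lambda$ we have $[\xi]\le1/\delta$, so $|\xi_i|\le\min(2\lambda,\delta^{-w_i})$ and $\xi$ takes at most $CV_\lambda$ values. For each $\xi$ and each curve, Bessel's inequality in $t$ gives $\sum_m\Phi_{m,\xi}^2\le4\pi$. Therefore
$$|S_\lambda|\le C\lambda V_\lambda,\qquad\sum_{\omega\in S_\lambda}U_\omega^2\le CV_\lambda/\delta .$$
Let $S'$ be the union of the blocks with $\lambda\le1/\delta$. By (13), we can take $D=Cn\rho$. Since $V_\lambda/\delta\le N_\lambda/\rho$, (13) also gives $|U|^2\le Cn$.

Lemma 2 now bounds the risk by $C\rho$, and truncation can only reduce it. ∎

### 5.4. Proof of Theorem 2

We construct a parametric submodel from bump functions that follow the Taylor polynomials of the curves.

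*Step 1: the scales.* Put $\rho=r_n$ and $N=\rho^{-p}$. If $s$ is not critical, let $\mathcal L$ consist of the single number $\rho^{-x}$ with $\mathcal D(x)=p$. If $s$ is critical, let $\mathcal L$ consist of all powers of two of this form. In both cases $J=|\mathcal L|\asymp\Lambda_n$. For $\lambda\in\mathcal L$ put
$$\delta=\rho\lambda^{2s},\quad\tau=\max(\delta,1/\lambda),\quad h_i=\max(\delta^{w_i},1/\lambda),\quad\mathsf h=\operatorname{diag}(h_0,\dots,h_k).$$
By (12), $\tau\det\mathsf h=1/N$. Every maximizer of $\mathcal D$ lies in $[x_0,x_{k+1}]$. It follows that $\tau$ and the $h_i$ tend to zero uniformly over $\mathcal L$, and that $h_k=\delta^H$.

Call $\lambda$ *slow* if $\delta\ge1/\lambda$ and *fast* otherwise. A fast scale corresponds to a maximizer $x<x_1$. This requires $H<1$ and $s\ge s_0=(k+1)/(2H)$, so (H.3) is available whenever there is a fast scale.

Let $A$ be the shift matrix, defined by $(Az)_i=z_{i+1}$ for $i<k$ and $(Az)_k=0$. Put $A_\lambda=A$ for slow scales and $A_\lambda=0$ for fast ones.

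*Step 2: the bumps.* Let $\phi^0\ne0$ be a real, even, smooth function supported in $(-1/2,1/2)^{k+1}$, with nonnegative Fourier transform. Choose an integer $q$ with $2qH\ge1$, and put $\phi=(-1)^q\partial_{z_k}^{2q}\phi^0$. Then $\phi\neq0$ and $\hat\phi\ge0$.

Let $\chi\ge0$ be smooth, supported in $(0,c_1)$, and equal to $1$ on $[c_1/4,3c_1/4]$. The constant $c_1\in(0,1)$ is fixed in Step 3. For integers $0\le b<\lfloor1/\tau\rfloor$ and $y\in\mathcal C=[-3/2,3/2]^{k+1}$, define
$$B_{\lambda,b,y}(t,z)=\chi(t/\tau-b)\ \phi\big(\mathsf h^{-1}\{e^{-(t-b\tau)A_\lambda}z-y\}\big).$$
For large $n$, the support of this function lies in $[-2,2]^{k+2}$. It has volume at most $1/N$, because $\det e^{uA}=1$. Since $1/\tau\le\lambda$ and $1/h_i\le\lambda$, the derivatives of order $r$ in $(t,z)$ are bounded by $C_r\lambda^r$.

*Step 3: the bumps affect the response.* Let $\Delta(y)=\prod_i(1-2|y_i|/3)_+$. This function is supported in $\mathcal C$, is at most $1$, and satisfies $\hat\Delta\ge0$. Put
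$$\Gamma(z,z')=\frac1{\det\mathsf h}\int\Delta(y)\,\phi(\mathsf h^{-1}(z-y))\,\phi(\mathsf h^{-1}(z'-y))\,dy .$$
Fix $b$, and let $W(t)=e^{-(t-b\tau)A_\lambda}Z(t)$ for $t\in[b\tau,(b+1)\tau]$. Then
$$\frac1{\det\mathsf h}\int\Delta(y)\|\eta_{B_{\lambda,b,y}}\|^2dy=\iint\chi(t/\tau-b)\chi(u/\tau-b)\,E\Gamma(W(t),W(u))\,dt\,du .\tag{14}$$

We have $\Gamma(z,z)\ge0$ everywhere and, for large $n$, $\Gamma(z,z)\ge c$ when $|z|_\infty\le9/8$. Thus (H.2) gives $E\Gamma(W(t),W(t))\ge c$. Also,
$$|\Gamma(z,z')-\Gamma(z,z)|\le C|\mathsf h^{-1}(z-z')| .$$
We claim that
$$E|\mathsf h^{-1}\{W(t)-W(u)\}|\le C(|t-u|/\delta)^H\qquad\text{for }|t-u|\le\delta .\tag{15}$$

For a slow scale, $\tau=\delta$ and
$$W(t)-W(u)=e^{-(t-b\tau)A}\{Z(t)-e^{(t-u)A}Z(u)\}.$$
Coordinate $l$ of the vector in braces is a Taylor remainder, and by (H.2) its expected modulus is at most $C|t-u|^{w_l}$. Hence
$$E|W_i(t)-W_i(u)|\le C\sum_{l\ge i}\delta^{l-i}|t-u|^{w_l}\le C\delta^{w_i}(|t-u|/\delta)^H ,$$
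which gives (15). For a fast scale, $W=Z$. Coordinate $k$ is handled by (H.2). For $i<k$ we have $E|Z_i(t)-Z_i(u)|\le C|t-u|$ and $h_i\ge1/\lambda>\delta$. This proves (15).

We can therefore fix $c_1$, independently of $\chi$, so that $E\Gamma(W(t),W(u))\ge c$ whenever $|t-u|\le c_1\delta$. For a slow scale this covers the whole support of the integrand in (14).

For a fast scale, Fourier inversion shows that $E\Gamma(Z(t),Z(u))$ is a positive multiple of
$$\iint\hat\phi(\mathsf h\xi)\,\hat\phi(\mathsf h\zeta)\,\hat\Delta(\xi-\zeta)\operatorname{Re}\varphi_{t,u}(\xi,\zeta)\,d\xi\,d\zeta ,$$
which is nonnegative by (H.3). In both cases the integrand in (14) is nonnegative, and it is at least $c$ on a set of area at least $c\tau\delta$. Summing over $b$ gives
$$\frac1{\det\mathsf h}\int_{\mathcal C}\sum_b\|\eta_{B_{\lambda,b,y}}\|^2dy\ge c\delta .$$
The left side is an average, over the translates of the lattice $\mathsf h\mathbb Z^{k+1}$, of sums over the lattice points in $\mathcal C$. So for some translate, whose set of points in $\mathcal C$ we call $\mathcal Y_\lambda$,
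$$\sum_b\sum_{y\in\mathcal Y_\lambda}\|\eta_{B_{\lambda,b,y}}\|^2\ge c\delta .\tag{16}$$
For fixed $\lambda$, these bumps have disjoint supports and there are at most $CN$ of them.

*Step 4: the submodel.* For a vector $a=(a_{\lambda,b,y})$ put
$$F_\lambda=\sum_b\sum_{y\in\mathcal Y_\lambda}a_{\lambda,b,y}B_{\lambda,b,y},\qquad F^a=\sum_{\lambda\in\mathcal L}\lambda^{-s}F_\lambda .$$
Define the symmetric matrix $\Sigma$ by $a^\top\Sigma a=\|\eta_{F^a}\|^2$. We show that
$$\operatorname{tr}\Sigma\ge cJ\rho,\qquad a^\top\Sigma a\le C\rho|a|^2/N,\qquad\|F^a\|_s^2\le C|a|^2/N .\tag{17}$$
The first bound follows from (16), since $\lambda^{-2s}\delta=\rho$.

For the second, let $F_\lambda^0$ be defined like $F_\lambda$, with $\phi^0$ in place of $\phi$. Both functions have squared $L^2$ norm at most $C|a_\lambda|^2/N$, where $a_\lambda$ is the block of $a$ at scale $\lambda$. On the $b$th time interval,
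$$F_\lambda=(-1)^q(\mathbf v\cdot\nabla_z)^{2q}F_\lambda^0,\qquad\mathbf v=\delta^He^{(t-b\tau)A_\lambda}\mathbf e_k ,$$
where $\mathbf e_k$ is the last basis vector. For both kinds of scale, $|\mathbf v_i|\le\delta^{w_i}$. So if $\delta[\xi]\le1$, then $|\mathbf v\cdot\xi|\le(k+1)(\delta[\xi])^H$. As $2qH\ge1$, we obtain for all $\xi$
$$|\hat F_\lambda|\le C\min(1,\delta[\xi])\big(|\hat F_\lambda|+|\hat F_\lambda^0|\big).$$
Using $\lambda^{-2s}=\rho/\delta$ and the Cauchy–Schwarz inequality,
$$\frac{|\hat F^a|^2}{[\xi]}\le C\rho\Big\{\sum_\lambda\min\Big(\delta[\xi],\frac1{\delta[\xi]}\Big)\Big\}\sum_\lambda\big(|\hat F_\lambda|^2+|\hat F_\lambda^0|^2\big).$$
The sum in braces is bounded, because the values of $\delta$ form a geometric progression of ratio $4^s$. Lemma 1 and Plancherel's identity give the second bound in (17).

For the third, fix an integer $r>s$. Let $\mathscr F$ be the Fourier transform in all variables, with dual variable $\omega$, and put $\kappa_\lambda=(1+|\omega|)/\lambda$. The derivative bounds of Step 2 give
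$$\int(1+\kappa_\lambda)^{2r}|\mathscr FF_\lambda|^2d\omega\le C|a_\lambda|^2/N .$$
Moreover,
$$(1+|\omega|)^{2s}|\mathscr FF^a|^2\le\Big\{\sum_\lambda\frac{\kappa_\lambda^{2s}}{(1+\kappa_\lambda)^{2r}}\Big\}\sum_\lambda(1+\kappa_\lambda)^{2r}|\mathscr FF_\lambda|^2 ,$$
and the sum in braces is again bounded. This proves (17).

*Step 5: the Bayes risk.* Let $\alpha=c_2J^{-1/2}$, and suppose that all coordinates of $a$ lie in $[-\alpha,\alpha]$. There are at most $CJN$ coordinates, so $\|F^a\|_s\le Cc_2$ by (17). Also $\sup|F^a|\le C\alpha\sum_\lambda\lambda^{-s}\le Cc_2$. Thus $F^a\in\mathcal F_k(s,L)$ if $c_2$ is small.

Give the coordinates independent priors with density $\alpha^{-1}\cos^2\{\pi x/(2\alpha)\}$ on $[-\alpha,\alpha]$. The information matrix of this prior is $\pi^2\alpha^{-2}I$. The Fisher information matrix of the sample is at most $Cn\Sigma$.

The van Trees inequality (Gill and Levit [8]) states that, for a unit vector $\mathbf u$, the Bayes quadratic risk for $\mathbf u\cdot a$ is at least $1/(\mathbf u^\top\mathcal I\mathbf u)$. Here $\mathcal I$ is the sum of the prior information and the averaged Fisher information. By (17),
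$$\mathbf u^\top\mathcal I\mathbf u\le CJ+Cn\rho^{1+p}\le CJ .$$

Finally, the orthogonal projection of any estimator onto the linear space of all $\eta_{F^a}$ has the form $\eta_{F^{\hat a}}$ and does not have a larger loss. If $(\sigma_m,\mathbf u_m)$ are the eigenpairs of $\Sigma$, its Bayes risk is
$$\sum_m\sigma_m\,E\{\mathbf u_m\cdot(\hat a-a)\}^2\ge\frac{c\operatorname{tr}\Sigma}{J}\ge c\rho .\qquad∎$$

### 5.5. Proof of Theorem 3

For large $n$, the grid contains a point $(k,s',H',\rho)$ with
$$s\le s'\le s+1/m_n,\qquad H-1/m_n\le H'\le H,\qquad r_n\le\rho\le2r_n .$$
Passing from $(s,H)$ to $(s',H')$ increases both $\langle\omega\rangle^{2s}$ and $[\xi]$. On $S(s,H,\rho)$ it does so by bounded factors, since $\langle\omega\rangle\le n^{1/(2s)}$ there. Hence
$$S(s,H,C\rho)\subset S(s',H',\rho)\subset S(s,H,\rho).$$
The bound (11) and the bound $|a|^2\le C\rho$ therefore remain valid. The bounds on $D$ and $|U|^2$ also remain valid, because the features $U_\omega$ are fewer and smaller in modulus. Since $r_{\lceil n/2\rceil}\asymp r_n$, this candidate has risk at most $Cr_n$.

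The selection step uses a classical affinity argument; compare Barron and Cover [3]. On $b_1([-L,L])$, the second derivative of the cumulant function of the family lies between two positive constants. So for $u,u'\in[-L,L]$, the Hellinger affinity of $f(\cdot|u)$ and $f(\cdot|u')$ is at most $1-c(u-u')^2$, and their Kullback–Leibler divergence is at most $C(u-u')^2$.

Condition on the first half of the sample. For $\gamma\in\mathcal G$, let $d_\gamma=\|\hat\eta_\gamma-\eta_F\|^2$, and let $K_\gamma$ be the log-likelihood of $\eta_F$ minus that of $\hat\eta_\gamma$ on the second half. Then
$$E\exp(cnd_\gamma-K_\gamma/2)\le1,\qquad EK_\gamma\le Cnd_\gamma .$$
The selected point $\hat\gamma$ minimizes $K_\gamma$. Summing the first inequality over $\mathcal G$ and applying Jensen's inequality gives
$$cn\,Ed_{\hat\gamma}\le\tfrac12EK_{\hat\gamma}+\log|\mathcal G|\le Cn\min_\gamma d_\gamma+\log|\mathcal G| .$$
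It remains to take expectations over the first half and to note that $\log|\mathcal G|=O(\log\log n)=o(nr_n)$. ∎

### 5.6. Proof of Proposition 2

By independence and (b), $|\varphi_{u,t}(\xi,\zeta)|\le C_q(1+\sigma)^{-q}$. Put $r=u-t$ and
$$P(r)=\sum_{i=0}^k\frac{\xi_i\,r^{k+1-i}}{(k+1-i)!},\qquad\zeta_l^*=P^{(k+1-l)}(r)=\sum_{i\le l}\frac{\xi_i\,r^{l-i}}{(l-i)!},\quad0\le l\le k .$$
Apply (a) to $\psi(x)=(x-t)^l/l!$, multiplied by a fixed cutoff equal to $1$ near $[0,1]$. We have $\ell(\psi)=\zeta_l^*-\zeta_l$ for $l\le k$, and $\ell(\psi)=P(r)$ for $l=k+1$. Hence
$$|\zeta-\zeta^*|+|P(r)|\le C\sigma .\tag{18}$$

*The case $\nu\ge k+1$.* Here $H=1$. By (8) and (18), with $q$ large,
$$\int[\zeta]\,|\varphi_{u,t}(\xi,\zeta)|\,d\zeta\le\frac{C[\zeta^*]}{(1+|P(r)|)^2},\qquad[\zeta^*]\le1+\sum_{m=1}^{k+1}|P^{(m)}(r)|^{1/m}.$$
For $j\ge0$, the set $\{r\in[-1,1]:|P(r)|\le2^j\}$ is a union of at most $2k+3$ intervals. On each such interval $I$ of positive length, Markov's inequality for polynomials gives $|P^{(m)}|\le C2^j|I|^{-m}$. So the integral of $[\zeta^*]$ over this set is at most $C2^j$. The integral in (H.1) is therefore at most $C\sum_j2^{-2j}2^j$.

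*The case $k<\nu<k+1$.* Here $w_i=\nu-i$. Choose $\psi_i\in C_c^\infty(-1,1)$ with $\psi_i^{(l)}(0)=\mathbf 1\{l=i\}$ for $l\le k$. For $r\neq0$, the function $\psi(x)=\psi_i((x-u)/|r|)$ vanishes near $t$. It satisfies $\ell(\psi)=\xi_i|r|^{-i}$ and $\|\psi\|_{\nu+1/2}\le C|r|^{-\nu}$. So (a) gives $|\xi_i||r|^{w_i}\le C\sigma$.

With $y=[\xi]|r|$, it follows that $(1+y)^H\le C(1+\sigma)$. Moreover, $|\zeta_l^*|\le[\xi]^{w_l}\sum_{i\le l}y^{l-i}$, so that $[\zeta^*]\le C[\xi](1+y)^{k/H}$. By (8) and (18), with $q$ large,
$$\int[\zeta]\,|\varphi_{u,t}(\xi,\zeta)|\,d\zeta\le\frac{C[\xi]}{(1+[\xi]|r|)^2}.$$
The integral of the right side in $r$ is bounded uniformly in $\xi$. ∎

### 5.7. Proof of Corollary 1

We apply Proposition 2 with $X_1=0$. First let $X$ be of Matérn type, with spectral density $\mathfrak f$. Conditions (b) and (H.3) hold because $X$ is centered and Gaussian. Condition (a) follows from the Cauchy–Schwarz inequality and the identities
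$$\ell(\psi)=\frac1{2\pi}\int\hat\psi(\omega)\,\ell(e^{\mathrm i\omega\cdot})\,d\omega,\qquad\sigma^2=\int|\ell(e^{\mathrm i\omega\cdot})|^2\,\mathfrak f(\omega)\,d\omega .$$
Since $\nu\ne k+1$,
$$E|X^{(k)}(t+r)-X^{(k)}(t)|^2\le C\int\min(1,r^2\omega^2)(1+|\omega|)^{2k-2\nu-1}d\omega\le C|r|^{2H}.$$
The rest of (H.2) holds because $Z(t)$ has a fixed centered Gaussian law.

Now let $X$ be given by (7). The series converges in $C^k[0,1]$ with a deterministic bound, and
$$|X^{(k)}(t+r)-X^{(k)}(t)|\le C\sum_j2^{-j(\nu-k)}\min(1,2^j|r|)\le C|r|^H .$$
This gives (H.2). The wavelet coefficients of $\psi$ satisfy $\sum2^{j(2\nu+1)}\psi_{jm}^2\le C\|\psi\|_{\nu+1/2}^2$ (Meyer [14]). So (a) follows again from the Cauchy–Schwarz inequality.

The characteristic function of $\varepsilon_{jm}$ is at most $1-cx^2$ near $0$, is less than $1$ away from $0$, and decreases rapidly. For each $q$ it therefore lies between $0$ and $(1+c_qx^2)^{-q}$, for some $c_q>0$. Taking products, and using $\prod(1+c_qx_{jm}^2)\ge1+c_q\sum x_{jm}^2$, gives (b) and (H.3). ∎

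## 6. Concluding remarks

For Matérn predictors with $\nu>k$ and $\nu\ne k+1$, both questions of the introduction now have precise answers. A derivative does not enlarge the closure of the linear model, but it does enlarge that of the continuously additive model. Its statistical cost is given by (6), and by Theorem 3 this cost is paid only when the derivative is needed.

The transitions come from the function $\mathcal D$ in (12). When $H<1$ and $F$ is very smooth, the least favorable perturbations are ordinary isotropic bumps. As $s$ decreases, they first stretch in the direction of $X^{(k)}$, and then become longer and longer tubes around Taylor polynomials. At a critical $s$, a number of scales of order $\log n$ are equally difficult.

Our results assume a known link, a known bound $L$ and a fixed compact support for $F$. At the boundary $\nu=k+1$, Theorems 1 and 3 apply with $H=1$, but we have not proved a matching lower bound. We have also assumed that the curves are observed completely. The exact rates when the derivatives must be reconstructed from discrete or noisy measurements remain to be found.
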